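\documentclass[12pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Blind User Association in Small-Cell Networks\\ with Optimal Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a controller that splits the traffic of each location among Access Points (APs) before it sees the demand, and then pays an $\alpha$-fair cost on the AP loads. Chatzieleftheriou, Destounis, Paschos and Koutsopoulos obtained regret of order $\sqrt{KT}$ over $T$ slots, against the best periodic association with $K$ time zones. We show that for every $\alpha>0$ the regret can be made logarithmic, and we find the best possible constant per link. Our algorithm, PerMix, has regret at most $\frac{\kappa}{2}Kd\log(T/K)+O(Kd)$ under adversarial traffic. Here $d$ counts the links of locations that have a choice of AP, $\kappa=\max\{1,(1-\rho_0)^{1-\alpha}\}/\alpha$, and $\rho_0$ is the load threshold. The leading term depends neither on the Lipschitz constant nor on the overload penalty. It is smaller than the general guarantee for exp-concave costs by a factor of at least the number of APs. We prove lower bounds for all online algorithms, which show that the order of our bound is optimal and that the constant $\kappa/2$ cannot be lowered. The leading term is unchanged when the period is unknown.
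\end{abstract}

\section{Introduction}\label{sec:intro}

In a dense wireless network many locations are covered by several Access Points (APs), and the operator decides how much of their downlink traffic each AP carries. The decision is taken before the demand is known. Demand is also hard to model, although it tends to follow daily and weekly cycles.

Chatzieleftheriou et al.~\cite{source} cast this task as Online Convex Optimization (OCO) with $\alpha$-fair costs. Their Optimal Periodic Static (OPS) benchmark uses, in each of $K$ time zones, the association that is best in hindsight. Their main theorem bounds the regret of an exponentiated gradient scheme, PerOnE, by a quantity of order $\sqrt{KT}$ over $T$ slots.

That analysis uses only convexity and Lipschitz continuity. For $\alpha>0$, however, the cost of an AP is a curved function of its load, which suggests that faster learning is possible. General results on curved costs fit this problem poorly, for three reasons. The cost of a slot is not strongly convex in the association, because it depends only on the loads. It is a sum over APs, so its exp-concavity parameter deteriorates in proportion to their number. Finally, the linear penalty that is charged on overload is not exp-concave at all.

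In this work we let each AP learn a distribution over its own association variables, and we couple the APs only through the means of these distributions. The curvature of every AP is then used in full, and the price of overloads does not grow with the horizon.

\subsection{Contributions}
Let $\Jc$ be the set of APs, $d$ the number of links of locations that are covered by at least two APs, and $\rho_0<1$ the load threshold. Let $\kappa=\max\{1,(1-\rho_0)^{1-\alpha}\}/\alpha$.
\begin{itemize}
\item We design PerMix, whose regret against OPS is at most
\[
\frac{\kappa Kd}{2}\log\Big(1+\frac{|\Jc|T}{Kd}\Big)+O(Kd)
\]
on every network, for every $\alpha>0$ and every convex Lipschitz overload penalty. The second term is explicit and independent of $T$ (Theorem~\ref{thm:upper}).
\item We obtain the same leading term without knowledge of the period (Corollary~\ref{cor:period}).
\item We prove that every algorithm has regret $\Omega(Kd\log(T/K))$ as $T/K\to\infty$, on every network that meets two simple conditions. If the rates are generic and each overlap region contains at least $\ell$ locations, the constant of the lower bound is at least $(1-1/\ell)\kappa/2$ (Theorem~\ref{thm:lower}).
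\item We give networks on which our bound has the optimal order for short horizons too (Theorem~\ref{thm:finite}). They also show that the network-size dependence stated in \cite[Theorem 1]{source} needs a correction.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:regret} define the model and the regret. Section~\ref{sec:algo} presents PerMix and Section~\ref{sec:lower} the lower bounds. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textbf{User association.}
The load model and its $\alpha$-fair costs go back to \cite{kim}, which treats known traffic. The work \cite{robust} applies robust optimization to traffic predictions. The closest work to ours is \cite{source}, from which we take the online problem, the penalty formulation, the benchmark, and the idea of running one learner per time window.

\textbf{OCO theory.}
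Convex Lipschitz costs admit $O(\sqrt T)$ regret \cite{zinkevich}. For $\eta$-exp-concave costs in dimension $D$, Hazan, Agarwal and Kale \cite{hak} obtain regret $\frac D\eta(1+\log(T+1))$ by exponential weights. Their Online Newton Step has a similar guarantee, with an additional Lipschitz term in the coefficient of $\log T$. The work \cite{lightons} gives a faster algorithm for this class. In \cite{garber} gradient descent is shown to have logarithmic regret, under further conditions, for strongly convex functions of linear maps. Sums of $N$ exp-concave costs of a common decision are studied in a decentralized model in \cite{qiu}, where both the upper and the lower bound contain the product $ND$. The structure of user association lets us avoid this product.

Several of our tools come from this literature. Mixtures that pay $\frac12\log T$ per parameter are classical in portfolio selection \cite{cover}. Exponential weights with a Gaussian prior, surrogate losses and a constraint on the mean is developed in \cite{manyfaces}. Separate learners for the components of a decision, coupled by an entropy projection, appear in Component Hedge \cite{ch} and in Component Bayes \cite{squint}, where each component has two experts. Our coupling step extends Component Bayes to components with a continuum of experts. Our two weight functions are variants of those of Prod \cite{prod} and of Squint and Online Newton Step \cite{squint,manyfaces}. We count updates by the usual log-determinant argument \cite{hak,banditbook}. Lower bounds on logarithmic regret through the van Trees inequality \cite{gill} are derived for linear regression in \cite{gaillard}.

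\textbf{Online learning in wireless networks.}
Adversarial learning is applied to mobility management in \cite{shen}. Periodic benchmarks, including unknown periods, are studied for bandit network selection in \cite{oh}, with regret of order $\sqrt T$.

The new ingredients of our upper bound are a truncated weight and a switching rule, which together keep overloads out of the leading term. The new ingredient of our lower bound is a traffic pattern that makes almost every link cost as much as a free parameter.

\section{System model and problem formulation}\label{sec:model}

\textbf{Basic definitions.}
Logarithms are natural, $s_+=\max\{s,0\}$, and $\|x\|_H^2=x^\top Hx$. A function $f$ is $\eta$-exp-concave if $e^{-\eta f}$ is concave. We use three standard facts.

$\bullet$ \textit{Log-concavity} \cite{prekopa}. If a random vector has a log-concave density, then every nonconstant affine function of it has a log-concave density and a log-concave distribution function.

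$\bullet$ \textit{Brascamp--Lieb inequality} \cite{bl}. Let $H\succ0$, and let $\mu$ be a probability density such that $\mu(x)e^{\|x\|_H^2/2}$ is log-concave. Then the covariance matrix of $\mu$ is at most $H^{-1}$. Every exponential tilt of $\mu$ satisfies the same hypothesis, so integrating the second derivative of the cumulant function gives
\begin{equation}\label{eq:bl}
\E_\mu e^{s\ip{\zeta}{x-\E_\mu x}}\le e^{s^2\zeta^\top H^{-1}\zeta/2}\qquad\text{for all vectors $\zeta$ and all $s\in\R$.}
\end{equation}

$\bullet$ \textit{Exponential families} \cite[Ch.~9]{bn}. Let $F\ge0$ be a function on $\R^m$ that is positive exactly on a convex set $\mathcal C$ with nonempty interior. Put
\begin{equation}\label{eq:lambda}
\Lambda(\theta)=\log\int e^{\ip\theta x}F(x)\,dx,\qquad \Lambda^*(p)=\sup_\theta\{\ip\theta p-\Lambda(\theta)\},
\end{equation}
and suppose that $\Lambda$ is finite everywhere. Then $\Lambda^*$ is finite and differentiable at each interior point $p$ of $\mathcal C$. The supremum is attained at $\theta=\nabla\Lambda^*(p)$, and the density $e^{\ip\theta x-\Lambda(\theta)}F(x)$ has mean $p$.

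\textbf{Model components.}
We follow \cite{source}. There is a set $\Ic$ of locations and a set $\Jc$ of APs, and $\Nc^i\subseteq\Jc$ contains the APs that cover location $i$. An association $\pi$ assigns the fraction $\pi_{ji}$ of the traffic of $i$ to AP $j\in\Nc^i$. The set of associations is
\[
\Omega'=\Big\{\pi\ge0:\ \sum_{j\in\Nc^i}\pi_{ji}=1\ \text{ for all } i\in\Ic\Big\}.
\]
We call a location \emph{private} if $|\Nc^i|=1$ and \emph{shared} if $|\Nc^i|\ge2$. Only shared locations require a decision. Let $n\ge1$ be their number, let $\Sc_j$ be the set of shared locations covered by AP $j$, and put
\[
d_j=|\Sc_j|,\qquad d=\sum_{j\in\Jc}d_j,\qquad \pi_j=(\pi_{ji})_{i\in\Sc_j}\in[0,1]^{d_j}.
\]
The dimension of $\Omega'$ is $d-n\ge d/2$.

\textbf{AP load.}
Let $\lambda_i\ge0$ be the traffic intensity of location $i$, $C_{ji}>0$ the rate of link $(j,i)$, and $1/\omega$ the mean packet size. With $a_{ji}=1/(\omega C_{ji})$, the load of AP $j$ is
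\[
\rho_j(\pi,\lambda)=\sum_{i:\,j\in\Nc^i}a_{ji}\lambda_i\pi_{ji}.
\]
An AP is overloaded if its load exceeds a threshold $\rho_0\in(0,1)$.

\textbf{Cost function.}
Fix $\alpha>0$. An AP with load $\rho\le\rho_0$ costs
\[
\phi(\rho)=\frac{(1-\rho)^{1-\alpha}}{\alpha-1}\quad(\alpha\ne1),\qquad \phi(\rho)=-\log(1-\rho)\quad(\alpha=1).
\]
Thus $\phi'(\rho)=(1-\rho)^{-\alpha}$ and $\phi''(\rho)=\alpha(1-\rho)^{-\alpha-1}$. Our bounds involve the constants
\begin{equation}\label{eq:kappa}
G=\phi'(\rho_0)=(1-\rho_0)^{-\alpha}>1,\qquad
\kappa=\max_{[0,\rho_0]}\frac{(\phi')^2}{\phi''}=\frac{\max\{1,(1-\rho_0)^{1-\alpha}\}}{\alpha}.
\end{equation}
For example, $\kappa=1$ for $\alpha=1$, and $\kappa=1/(2(1-\rho_0))$ for the delay cost $\alpha=2$.

Overloads are penalized. Let $v:[0,\infty)\to\R$ be any convex function that equals $\phi$ on $[0,\rho_0]$. We write $v'$ for $\phi'$ on $[0,\rho_0]$ and for the left derivative of $v$ beyond $\rho_0$. The system cost is
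\[
V(\pi,\lambda)=\sum_{j\in\Jc}v\big(\rho_j(\pi,\lambda)\big).
\]
The choice analyzed in \cite{source} is the \emph{tangent penalty}, $v(\rho)=\phi(\rho_0)+G(\rho-\rho_0)$ for $\rho>\rho_0$. With this penalty the excluded case $\alpha=0$ needs no learning: the cost is linear, and serving each location by its fastest link minimizes it for all traffic.

\section{The periodic benchmark and Regret}\label{sec:regret}

\textbf{Adversarial traffic.}
In each slot $t=1,\dots,T$ the controller picks $\pi(t)\in\Omega'$. It then observes $\lambda(t)$ and pays $V(\pi(t),\lambda(t))$. No statistical assumption is made on the traffic.

\textbf{Regret against OPS.}
The slots are partitioned into nonempty windows $\Wc_1,\dots,\Wc_K$. For a period that consists of $K$ zones of $Z$ slots each, these are
\begin{equation}\label{eq:windows}
\Wc_k=\{t\le T:\ \lceil t/Z\rceil\equiv k \pmod K\}.
\end{equation}
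Theorems~\ref{thm:upper} and~\ref{thm:lower} allow any partition. In window $k$, OPS uses the association $\pi^*[k]$ of least total cost among those that overload no AP during $\Wc_k$. The regret is
\[
\Reg(T,K)=\sum_{k=1}^K\sum_{t\in\Wc_k}\Big(V\big(\pi(t),\lambda(t)\big)-V\big(\pi^*[k],\lambda(t)\big)\Big).
\]
We call the traffic \emph{admissible} if it satisfies the two hypotheses used in \cite{source}:
\begin{itemize}
\item[(A1)] OPS exists, that is, each window has an association that overloads no AP in any of its slots.
\item[(A2)] For a known $L>0$, we have $v'\big(\rho_j(\pi,\lambda(t))\big)\sum_{i\in\Sc_j}a_{ji}\lambda_i(t)\le L$ for all $j$, $t$ and $\pi\in\Omega'$.
\end{itemize}
Condition (A2) bounds the $1$-norm of the part of the gradient that belongs to one AP. In \cite{source} the constant $L$ bounds every $q$-norm of the whole gradient, so it is valid in (A2).

\textbf{Minimax regret.}
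We write $\Reg^*(T,K)$ for the infimum, over all possibly randomized online algorithms, of the worst expected regret over admissible traffic.

\section{Online User Association Algorithm\\ with Logarithmic Regret}\label{sec:algo}

\subsection{Surrogate weights for one AP}

We will bound the regret even when the controller pays a surcharge for its overloads. Put
\[
\beta=1+\frac L\kappa,\qquad P(\rho)=\big(v(\rho)-\phi(\rho_0)\big)_+,\qquad \tilde v=v+\frac{P^2}{4(\kappa+L)},
\]
and let $\tilde V(\pi,\lambda)=\sum_j\tilde v(\rho_j(\pi,\lambda))$. Then $\tilde V\ge V$, with equality when no AP is overloaded.

\textbf{Feedback of a slot.}
Fix a slot $t$ and an AP $j$ with $d_j\ge1$, and let $\bar\rho=\rho_j(\pi(t),\lambda(t))$. For $x\in\R^{d_j}$ define
\begin{equation}\label{eq:feedback}
\zeta=\frac{v'(\bar\rho)}{\kappa}\big(a_{ji}\lambda_i(t)\big)_{i\in\Sc_j},\qquad
y=\frac{v'(\bar\rho)}{\kappa}(\bar\rho-\rho_0)_+,\qquad
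X(x)=\ip{\zeta}{\pi_j(t)-x}-y.
\end{equation}
The vector $\zeta$ is the scaled gradient, and $y$ measures the overload. By (A2), $\|\zeta\|_2\le\|\zeta\|_1\le\beta-1$. We also put $c=y+y^2/(4\beta)$.

\textbf{Two weights.}
The AP rewards a candidate $x$ with a \emph{linear} or a \emph{Gaussian} weight:
\begin{equation}\label{eq:weights}
w^{\rm lin}=(1+X)\,\mathbf 1\Big\{1+X\ge\frac1{2G}\Big\},\qquad
w^{\rm gau}=\exp\Big(X-\frac{X^2}{2\beta}\Big).
\end{equation}
Both are log-concave functions of $x$. In Appendix~\ref{app:surrogate} we show that both control the regret of the AP.

\begin{lemma}\label{lem:surrogate}
Let $\pi^*\in\Omega'$ have load $\rho^*=\rho_j(\pi^*,\lambda(t))\le\rho_0$. Then $P(\bar\rho)\le\kappa y\le L$ and $1/G\le1+X(\pi_j^*)\le\beta$. For either weight $w$ in \eqref{eq:weights},
\[
\tilde v(\bar\rho)-v(\rho^*)\le\kappa\big(c+\log w(\pi_j^*)\big).
\]
\end{lemma}

The Gaussian weight makes a distribution more concentrated, but each use of it has a price. The linear weight is free once the distribution is concentrated in the direction $\zeta$. Appendix~\ref{app:gap} proves both statements in the following form.

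\begin{lemma}\label{lem:gap}
Suppose that $y\le\beta$. Let $H\succ0$, and let $\mu$ be a probability density with mean $\pi_j(t)$ such that $\mu(x)e^{\|x\|_H^2/2}$ is log-concave. Put $\sigma^2=\zeta^\top H^{-1}\zeta$. Then
\begin{itemize}
\item[(i)] $c+\log\E_\mu w^{\rm gau}\le3\beta\log(1+\sigma^2/\beta)$;
\item[(ii)] $c+\log\E_\mu w^{\rm lin}\le0$, provided that $\sigma\le1/(8G)$.
\end{itemize}
\end{lemma}

\subsection{PerMix: Online user association with logarithmic regret}

\textbf{Coupling the APs.}
For each window, AP $j$ stores a function $F_j$ on $\R^{d_j}$, which is the product of a Gaussian prior and its past weights. Let $\Lambda_j$ and $\Lambda_j^*$ be obtained from $F_j$ by \eqref{eq:lambda}. The means of the normalized $F_j$ need not form an association. The controller therefore plays
\begin{equation}\label{eq:decision}
\pi(t)\in\argmin_{\pi\in\Omega'}\ \sum_{j}\Lambda_j^*(\pi_j).
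\end{equation}
This amounts to tilting each $F_j$ by a vector of link prices until the means fit together. Algorithm~\ref{algo} gives the full scheme, which does not use the horizon $T$. APs with $d_j=0$ cost the same under all associations and are ignored.

\begin{algorithm}[t]
\caption{Periodic Mixtures (PerMix)}\label{algo}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Network, cost $v$, constants $\alpha,\rho_0,L$, windows $\Wc_1,\dots,\Wc_K$.
\ENSURE Associations $\pi(t)$, $t=1,2,\dots$
\STATE For every window and every AP $j$, set $F_j(x)=(2\pi)^{-d_j/2}e^{-\|x\|_2^2/2}$ and $H_j=I_{d_j}$.
\FOR{$t=1,2,\dots$}
\STATE Load the state $(F_j,H_j)_j$ of the window that contains $t$.
\STATE Play $\pi(t)$ given by \eqref{eq:decision} and observe $\lambda(t)$.
\FOR{each AP $j$}
\STATE Compute $\zeta$ and $X$ by \eqref{eq:feedback}, and $\sigma^2=\zeta^\top H_j^{-1}\zeta$.
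\IF{$\sigma\le1/(8G)$}
\STATE $F_j\leftarrow F_j\,w^{\rm lin}$
\ELSE
\STATE $F_j\leftarrow F_j\,w^{\rm gau}$ and $H_j\leftarrow H_j+\zeta\zeta^\top/\beta$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[PerMix has logarithmic regret]\label{thm:upper}
For every network, every $\alpha>0$, every partition into $K$ windows and all admissible traffic, PerMix achieves
\begin{equation}\label{eq:main}
\Reg(T,K)\le\frac{\kappa Kd}{2}\log\Big(1+\frac{|\Jc|T}{Kd}\Big)+13(\kappa+L)Kd\log(12G\beta).
\end{equation}
The bound also holds if the controller is charged $\tilde V$ in place of $V$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\textbf{Remark 1 (PerOnE).}
The step from $\sqrt{KT}$ to $K\log(T/K)$ cannot be made by a better analysis of PerOnE. Take two APs with $a_{ji}=1$ and constant traffic: $\rho_0/2$ at one shared location, and $\rho_0/4$ at a private location of AP 1. The optimal share of AP 1 is $1/4$. With step size $\eta$, PerOnE starts each window at $1/2$ and moves by at most $\eta G$ per slot. It thus pays a constant excess in $\Omega(\min\{T/K,1/\eta\})$ slots of each of $K$ equal windows. For the step size $\eta=\Theta(\sqrt{K/T})$ of \cite{source}, its regret is $\Omega(\sqrt{KT})$.

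\textbf{Remark 2 (General exp-concave methods).}
Suppose that the traffic is so light that no association causes an overload. Then $V$ is $1/(\kappa|\Jc|)$-exp-concave. Running the exponential weights algorithm of \cite{hak} in each window gives the leading term $\kappa|\Jc|K(d-n)\log(T/K)$. This exceeds ours by the factor $2|\Jc|(d-n)/d\ge|\Jc|$. Theorem~\ref{thm:upper} also covers heavy traffic, for which $V$ need not be exp-concave, and its leading term does not contain $L$.

\textbf{Remark 3 (Computation).}
PerMix is more expensive than PerOnE. Problem \eqref{eq:decision} is convex, but it involves log-concave integrals of dimension $d_j$, and we do not analyze their approximation. A simpler variant uses the Gaussian weight in every slot, so that \eqref{eq:decision} becomes a quadratic program with a block-diagonal matrix. Appendix~\ref{app:upper} shows that its regret is at most
\[
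4(\kappa+L)Kd\log\Big(12G\beta\Big(1+\frac{|\Jc|T}{Kd}\Big)\Big).
\]

\textbf{Unknown period.}
The surcharge makes $\tilde V$ exp-concave. Standard aggregation \cite{cbl} can therefore combine copies of PerMix at a price that does not grow with $T$, as we verify in Appendix~\ref{app:period}.

\begin{corollary}\label{cor:period}
For each horizon $T$ there is one algorithm with the following guarantee. For every pair $(K,Z)$ with $KZ\le T$ such that the traffic is admissible for the windows \eqref{eq:windows}, its regret is at most the right side of \eqref{eq:main} plus $9|\Jc|(\kappa+L)\log(2KZ)$.
\end{corollary}

\section{Optimality of the Regret}\label{sec:lower}

Lower bounds for general exp-concave costs do not transfer to our problem. Here the rates and the cost function are fixed, and the adversary controls only the traffic.

\subsection{The leading constant}

We impose two conditions on the network:
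\begin{itemize}
\item[(B1)] Every AP covers a private location.
\item[(B2)] Every shared location $i$ satisfies $\max_{j\in\Nc^i}C_{ji}<G\min_{j\in\Nc^i}C_{ji}$.
\end{itemize}
Condition (B2) excludes links that are so slow that, at loads in $[0,\rho_0]$, they are never cheaper than the fastest link of their location.

An \emph{overlap region} consists of all shared locations with the same neighbourhood $\Nc^i=S$. Let $n_S$ be the largest number of locations in this region whose rate vectors $(C_{ji})_{j\in S}$ are pairwise non-proportional. Summing over the nonempty regions, define
\[
\Gamma=\max\Big\{\underline\kappa\,(d-n),\ \ \kappa\sum_S|S|(n_S-1)\Big\},\qquad
\underline\kappa=\frac{(G-1)^2}{\big(\sqrt{\phi''(0)}+\sqrt{\phi''(\rho_0)}\big)^2}>0.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Fix a network that satisfies (B1) and (B2), a cost $v$ with $\alpha>0$, and $L>0$. For each $\varepsilon>0$ there is a constant $C$ such that, for all $T$ and all partitions,
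\[
\Reg^*(T,K)\ge\frac{\Gamma-\varepsilon}{2}\sum_{k=1}^K\log|\Wc_k|-CK.
\]
This holds even for traffic under which no association overloads any AP.
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\textbf{Remark 4 (Sharpness).}
For windows of equal size, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
\frac\Gamma2-o(1)\le\frac{\Reg^*(T,K)}{K\log(T/K)}\le\frac{\kappa d}2+o(1)\qquad\text{as }T/K\to\infty.
\]
Since $\Gamma\ge\underline\kappa d/2$, the two sides agree on all these networks up to a factor that depends only on $\alpha$ and $\rho_0$. For generic rates, $n_S$ is the number of locations in region $S$, so that $\Gamma\ge\kappa(d-\sum_S|S|)$. If each region has at least $\ell$ locations, then
\[
(1-1/\ell)\,\kappa d\le\Gamma\le\kappa d.
\]
Hence, for every $\alpha$ and $\rho_0$, the constant $\kappa/2$ in \eqref{eq:main} cannot be lowered. It is the number of links $d$ that matters, although an association has only $d-n$ degrees of freedom.

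\subsection{Finite horizons}

The constant $C$ in Theorem~\ref{thm:lower} depends on the network and may be large. Our last result is uniform in the network size. A \emph{paired network} has an even number of APs, grouped into pairs. Each pair shares $\ell$ locations, each AP has one private location, and $a_{ji}=1$ on all links. Thus $d=|\Jc|\ell$. Put
\[
c_0=\int_{\rho_0/2}^{\rho_0}\big(G-\phi'(\rho)\big)\,d\rho>0.
\]

\begin{theorem}[Finite-horizon lower bound]\label{thm:finite}
Take the tangent penalty and $L=G\rho_0$. There is a constant $c_1>0$, depending only on $\alpha$ and $\rho_0$, such that on every paired network, for $K$ equal windows whose size is a multiple of $\ell$,
\[
\Reg^*(T,K)\ge\frac{Kd}{2}\max\Big\{c_0,\ c_1\log\Big(1+\frac{|\Jc|T}{Kd}\Big)\Big\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:finite}. For fixed $\alpha$ and $\rho_0$ this matches \eqref{eq:main} up to a constant factor, jointly in $T$, $K$, $d$ and $|\Jc|$. Moreover $c_0/L\to1/2$ as $\rho_0\to1$, so a term of order $LKd$ is unavoidable.

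\textbf{Remark 5 (Network size).}
Theorem 1 of \cite{source} states the bound $L\sqrt{2KT}$, which is free of the network size. No algorithm achieves it. For $|\Jc|=2$ and $T=K\ell$, Appendix~\ref{app:finite} forces regret $c_0K\ell$ with gradients that have at most three nonzero entries, each at most $G$. The stated bound would be at most $3GK\sqrt{2\ell}$, which is smaller for large $\ell$. The proof in \cite{source} takes the sum of entropies to be $|\Ic|$-strongly convex in the $1$-norm, whereas the modulus that holds in general is $1/|\Ic|$. The dependence on $K$ and $T$ is unaffected: adding the usual exponentiated gradient bounds of the locations gives $L\sqrt{2KTn\log\max_i|\Nc^i|}$ for a retuned step size, with $L$ as in \cite{source}.

\section{Conclusions}
For $\alpha$-fair costs with $\alpha>0$, blind user association has logarithmic regret against the periodic benchmark. Each link costs at most $\frac\kappa2\log(T/K)+O(1)$ per time zone, and $\kappa/2$ is the best constant that is valid on all networks. Overloads and an unknown period add only terms that are independent of the horizon. Two questions remain open. One is the exact constant of a given network, which our results place between $\Gamma/2$ and $\kappa d/2$ under (B1) and (B2). The other is whether it can be attained with updates as cheap as those of PerOnE.

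\appendices

\section{Proof of Lemma \ref{lem:surrogate}}\label{app:surrogate}

Write $X^*=X(\pi_j^*)$ and $\hat\rho=\min\{\bar\rho,\rho_0\}$. Private locations contribute the same load under all associations. Since the entries of $\pi_j(t)-\pi_j^*$ lie in $[-1,1]$,
\[
\frac{v'(\bar\rho)}\kappa(\bar\rho-\rho^*)=\ip\zeta{\pi_j(t)-\pi_j^*}\le\|\zeta\|_1\le\frac L\kappa.
\]
As $\rho^*\le\rho_0$, this gives $\kappa y\le L$. It also gives $1+X^*\le\beta$. Convexity of $v$ gives $P(\bar\rho)\le\kappa y$. Using $v(\bar\rho)=\phi(\hat\rho)+P(\bar\rho)$ and $\kappa+L=\kappa\beta$, we obtain
\begin{equation}\label{eq:a1}
\tilde v(\bar\rho)\le\phi(\hat\rho)+\kappa c.
\end{equation}
Next,
\[
X^*=\frac{v'(\bar\rho)}\kappa(\hat\rho-\rho^*)\ge\frac{\phi'(\hat\rho)}\kappa(\hat\rho-\rho^*).
\]
Indeed, equality holds if $\bar\rho\le\rho_0$. Otherwise $\hat\rho=\rho_0\ge\rho^*$ and $v'(\bar\rho)\ge\phi'(\rho_0)$.

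By \eqref{eq:kappa}, $e^{-\phi/\kappa}$ is concave on $[0,\rho_0]$, so it lies below its tangent at $\hat\rho$. Therefore
\begin{equation}\label{eq:a2}
\exp\Big(\frac{\phi(\hat\rho)-\phi(\rho^*)}\kappa\Big)\le1+\frac{\phi'(\hat\rho)}\kappa(\hat\rho-\rho^*)\le1+X^*.
\end{equation}
Integrating $\phi'/\kappa\le\phi''/\phi'$ over $[0,\rho_0]$ gives $(\phi(\rho_0)-\phi(0))/\kappa\le\log G$. Hence the left side of \eqref{eq:a2} is at least $1/G$. In particular $w^{\rm lin}(\pi_j^*)=1+X^*$, and \eqref{eq:a1} and \eqref{eq:a2} prove the claim for the linear weight. Finally, since $-1<X^*\le\beta-1$ and $\beta\ge1$,
\[
X^*-\log(1+X^*)=\int_0^{X^*}\frac{s}{1+s}\,ds\ge\frac{(X^*)^2}{2\beta}.
\]
Thus $w^{\rm gau}(\pi_j^*)\ge1+X^*$, which proves the claim for the Gaussian weight. \qed

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}

Let $x\sim\mu$ and $U=\ip\zeta{\pi_j(t)-x}$, so that $X=U-y$. Then $\E U=0$ and $\E U^2\le\sigma^2$, and \eqref{eq:bl} gives $\E e^{sU}\le e^{s^2\sigma^2/2}$.

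\textbf{Part (i).}
Expanding the square,
\[
c+\log w^{\rm gau}=U+\frac{y^2}{4\beta}-\frac{(U-y)^2}{2\beta}\le\Big(1+\frac y\beta\Big)U.
\]
Since $0\le y\le\beta$, it follows that $c+\log\E w^{\rm gau}\le2\sigma^2$. We also have $c\le5\beta/4$ and $\log w^{\rm gau}\le\beta/2$. Hence
\[
c+\log\E w^{\rm gau}\le2\beta\min\{1,\sigma^2/\beta\}\le\frac{2\beta}{\log2}\log(1+\sigma^2/\beta),
\]
and $2/\log2<3$.

\textbf{Part (ii).}
Let $Y=1+X$ and $\gamma=1/(2G)$. Then $\E Y=1-y$, and $4\sigma\le\gamma\le1/2$.

Suppose first that $y>1/2$. We have $w^{\rm lin}\le Y_+\le\frac12e^{2Y-1}$ and $c\le5y/4$. Therefore
\[
c+\log\E w^{\rm lin}\le\frac{5y}4-\log2+1-2y+2\sigma^2\le1-\frac38+\frac1{32}-\log2<0.
\]

Now let $y\le1/2$. We claim that $\E[Y\mathbf 1\{Y<\gamma\}]\ge0$. Given the claim,
\[
\E w^{\rm lin}\le\E Y=1-y\le e^{-y-y^2/2}\le e^{-c},
\]
as required.

The claim is clear if $\Pr(Y<\gamma)=0$. Otherwise $Y$ is not constant, because $\E Y\ge\gamma$. So $Y$ has a density, and its distribution function $\Phi$ is log-concave. For $b\ge\gamma$ put
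\[
m(b)=\E[b-Y\mid Y<b]=\int_0^\infty\frac{\Phi(b-s)}{\Phi(b)}\,ds.
\]
By log-concavity the integrand is nondecreasing in $b$, and hence so is $m$. Take $b=\E Y+2\sigma\ge\gamma$. Chebyshev's inequality gives $\Phi(b)\ge3/4$, and $\E(b-Y)_+\le2\sigma+\E|U|\le3\sigma$. Thus $m(\gamma)\le m(b)\le4\sigma\le\gamma$. We conclude that $\E[Y\mathbf 1\{Y<\gamma\}]=\Phi(\gamma)(\gamma-m(\gamma))\ge0$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By (A1), an AP with $d_j=0$ is never overloaded, and it contributes no regret. Sums over $j$ below omit these APs. Fix a window, renumber its slots as $1,\dots,N$, and let $\pi^*$ be its OPS association. A subscript $t$ on $F_j$, $H_j$ or $\Lambda_j$ refers to the state before slot $t$. We write $w_{tj}$, $c_{tj}$ and $\sigma_{tj}$ for the quantities of slot $t$, and put
\[
\Psi_t(\pi)=\sum_j\Lambda_{tj}^*(\pi_j),\qquad \psi_t=\min_{\pi\in\Omega'}\Psi_t(\pi).
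\]
Since $\Lambda_{1j}^*(p)=\|p\|_2^2/2$, we have $\psi_1\ge0$.

\textbf{Step 1: The decisions are well defined.}
Each weight grows at most linearly, so $\Lambda_{tj}$ is finite everywhere. The function $F_{tj}$ is positive exactly on a polyhedron $\mathcal C_{tj}$, cut out by the earlier linear weights. By Lemma~\ref{lem:surrogate}, $\pi_j^*$ is an interior point of $\mathcal C_{tj}$. Hence $\Psi_t(\pi^*)<\infty$. As $\Psi_t$ is lower semicontinuous, it attains its minimum on $\Omega'$.

If $p$ is not interior to $\mathcal C_{tj}$, there is a vector $u$ with $\ip u{x-p}<0$ for almost all $x\in\mathcal C_{tj}$. By dominated convergence, $\ip{su}p-\Lambda_{tj}(su)\to\infty$ as $s\to\infty$, so $\Lambda^*_{tj}(p)=\infty$. Therefore every $\pi_j(t)$ is an interior point.

Let $\theta_j=\nabla\Lambda^*_{tj}(\pi_j(t))$, and let $\mu_{tj}$ be the density proportional to $e^{\ip{\theta_j}x}F_{tj}(x)$. It has mean $\pi_j(t)$. The quadratic terms in the exponents of the prior and of the Gaussian weights add up to $-\|x\|_{H_{tj}}^2/2$, and the remaining factors are log-concave. Also $y\le\beta$ by Lemma~\ref{lem:surrogate}. So Lemma~\ref{lem:gap} applies to $\mu_{tj}$ and $H_{tj}$.

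\textbf{Step 2: One slot.}
Optimality of $\pi(t)$ gives $\sum_j\ip{\theta_j}{\pi_j-\pi_j(t)}\ge0$ for all $\pi\in\Omega'$. Moreover $\Lambda_{t+1,j}(\theta_j)=\Lambda_{tj}(\theta_j)+\log\E_{\mu_{tj}}w_{tj}$. Hence, for every $\pi\in\Omega'$,
\begin{align*}
\Psi_{t+1}(\pi)&\ge\sum_j\big(\ip{\theta_j}{\pi_j}-\Lambda_{t+1,j}(\theta_j)\big)\\
&\ge\sum_j\big(\ip{\theta_j}{\pi_j(t)}-\Lambda_{tj}(\theta_j)-\log\E_{\mu_{tj}}w_{tj}\big)
=\psi_t-\sum_j\log\E_{\mu_{tj}}w_{tj}.
\end{align*}
A Gaussian update multiplies $\det H_j$ by $1+\sigma_{tj}^2/\beta$, and a linear update leaves it unchanged. We minimize over $\pi$, sum over $t$ and apply Lemma~\ref{lem:gap}, which yields
\begin{equation}\label{eq:c1}
\Psi_{N+1}(\pi^*)\ge\psi_{N+1}\ge\sum_{t,j}c_{tj}-3\beta\sum_j\log\det H_{N+1,j}.
\end{equation}

\textbf{Step 3: There are few Gaussian updates.}
Suppose that AP $j$ makes $N_j$ Gaussian updates, and write $\log\det H_{N+1,j}=d_js$. Each of them raises the log-determinant by at least
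\[
\log\Big(1+\frac1{64G^2\beta}\Big)\ge\frac1{128G^2\beta},
\]
so $N_j\le128G^2\beta d_js$. Each also raises the trace by $\|\zeta\|_2^2/\beta\le\beta$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:c2}
e^s\le\frac{\tr H_{N+1,j}}{d_j}\le1+\frac{\beta N_j}{d_j}.
\end{equation}
Thus $se^{s/2}\le e^s-1\le128G^2\beta^2s$. Either $s=0$ or $e^{s/2}\le(12G\beta)^2$, and in both cases
\begin{equation}\label{eq:c3}
\log\det H_{N+1,j}\le4d_j\log(12G\beta).
\end{equation}

\textbf{Step 4: The value at the benchmark.}
Let $q$ be the uniform distribution on the cube $\pi_j^*+[-h,h]^{d_j}$, where
\[
h=\frac{1}{2G\beta\sqrt{1+N/d_j}}\le\frac12.
\]
Restrict the integral in \eqref{eq:lambda} to this cube and apply Jensen's inequality. For every $\theta$ we get $\Lambda_{N+1,j}(\theta)\ge d_j\log(2h)+\ip\theta{\pi_j^*}+\E_q\log F_{N+1,j}$. Hence
\begin{equation}\label{eq:c4}
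\Lambda^*_{N+1,j}(\pi_j^*)\le-d_j\log(2h)-\E_q\log F_{N+1,j}.
\end{equation}
In each slot, $|X(x)-X(\pi_j^*)|\le\beta h\le1/(2G)$ on the cube. By Lemma~\ref{lem:surrogate}, $1+X\ge1/(2G)$ there. So on the cube the logarithm of either weight, as a function of $X$, has second derivative at least $-4G^2$. The first-order Taylor term has mean zero under $q$, and therefore
\[
\E_q\log w_{tj}\ge\log w_{tj}(\pi_j^*)-2G^2\,\frac{\|\zeta\|_2^2h^2}3\ge\log w_{tj}(\pi_j^*)-\frac{d_j}{6N}.
\]
For the prior, $-\E_q\log F_{1j}\le d_j\big(\frac12\log(2\pi)+\frac12+\frac1{24}\big)\le\frac32d_j$. Since $\frac32+\frac16<\log12$, inequality \eqref{eq:c4} yields
\begin{equation}\label{eq:c5}
\Lambda^*_{N+1,j}(\pi_j^*)\le\frac{d_j}2\log\Big(1+\frac N{d_j}\Big)+d_j\log(12G\beta)-\sum_t\log w_{tj}(\pi_j^*).
\end{equation}

\textbf{Step 5: Summation.}
By Lemma~\ref{lem:surrogate}, \eqref{eq:c1} and \eqref{eq:c5},
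\begin{align}
\sum_{t=1}^N&\Big(\tilde V\big(\pi(t),\lambda(t)\big)-V\big(\pi^*,\lambda(t)\big)\Big)\le\kappa\sum_{t,j}\big(c_{tj}+\log w_{tj}(\pi_j^*)\big)\nonumber\\
&\le\kappa\sum_j\Big[\frac{d_j}2\log\Big(1+\frac N{d_j}\Big)+d_j\log(12G\beta)+3\beta\log\det H_{N+1,j}\Big].\label{eq:c6}
\end{align}
By \eqref{eq:c3}, the last two terms contribute at most $13(\kappa+L)d\log(12G\beta)$. We now add over the windows. Concavity of the logarithm gives
\[
\sum_{k,j}d_j\log\Big(1+\frac{|\Wc_k|}{d_j}\Big)\le Kd\log\Big(1+\frac{|\Jc|T}{Kd}\Big).
\]
Together with $V\le\tilde V$, this proves the theorem. \qed

For the variant of Remark 3, inequality \eqref{eq:c6} remains valid, because Lemma~\ref{lem:gap}(i) holds for every $\sigma$. In place of \eqref{eq:c3} we use \eqref{eq:c2} with $N_j=N$, which gives $\log\det H_{N+1,j}\le d_j\log\big(\beta(1+N/d_j)\big)$. The same summation then proves the bound in the remark.

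\section{Proof of Corollary \ref{cor:period}}\label{app:period}

We may assume that the traffic is admissible for some pair $(K,Z)$. Then every slot has an association without overload, and Lemma~\ref{lem:surrogate} shows that every load that can occur satisfies $P(\rho)\le L$.

Let $M=\frac92(\kappa+L)$. We check that $e^{-\tilde v/M}$ is concave on the interval $\{\rho\ge0:P(\rho)\le L\}$. On $[0,\rho_0]$ this follows from $M\ge\kappa$. Beyond $\rho_0$ we have $\tilde v=\phi(\rho_0)+\chi(P)$, with $\chi(s)=s+s^2/(4(\kappa+L))$. On $[0,L]$ it holds that $(\chi')^2\le9/4=M\chi''$. So $e^{-\chi/M}$ is concave and decreasing there, and its composition with the convex function $P$ is concave. At $\rho_0$ the derivative of $\tilde v$ can only jump upwards, which preserves concavity. It follows that $e^{-\tilde V/(M|\Jc|)}$ is a geometric mean of positive concave functions of $\pi$, and is thus concave.

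Run one copy of PerMix for each pair $e=(K,Z)$ with $KZ\le T$, and let $\pi^e(t)$ be its decision. If the past slots of the current window of a copy have no common association without overload, let that copy split traffic uniformly. Otherwise its decision exists, by Step 1 of Appendix~\ref{app:upper}. Play the average $\pi(t)$ of the decisions $\pi^e(t)$, with weights proportional to
\[
\frac1{K(K+1)Z(Z+1)}\exp\Big(-\frac1{M|\Jc|}\sum_{s<t}\tilde V\big(\pi^e(s),\lambda(s)\big)\Big).
\]
The initial weights add up to at most one. By concavity, slot $t$ multiplies the total weight by at most $\exp\big(-\tilde V(\pi(t),\lambda(t))/(M|\Jc|)\big)$. Comparing the final total with the final weight of copy $e$ gives
\[
\sum_t\tilde V\big(\pi(t),\lambda(t)\big)\le\sum_t\tilde V\big(\pi^e(t),\lambda(t)\big)+2M|\Jc|\log(2KZ).
\]
The corollary follows from $V\le\tilde V$ and the last statement of Theorem~\ref{thm:upper}. \qed

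\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct random traffic for one window of $N$ slots, and use independent copies in different windows. Given the other copies, an algorithm acts on each copy as an online algorithm for a single window. The lower bounds on expected regret therefore add up.

Let $\pi^0$ be the uniform association. We write associations as $\pi^0+u$, where $u$ lies in
\[
\Tc=\Big\{(u_{ji})_{j\in\Jc,\,i\in\Sc_j}:\ \sum_{j\in\Nc^i}u_{ji}=0\text{ for each shared }i\Big\}.
\]
Gradients and Hessians are taken in $\Tc$, which we identify with $\R^{d-n}$.

\subsection{From a balanced mixture of traffic vectors to regret}

\begin{lemma}\label{lem:vt}
Take finitely many traffic vectors $\lambda^m$ that satisfy (A2), and under which all loads of all associations lie in $(0,\rho_0)$. Let $f_m(u)=V(\pi^0+u,\lambda^m)$ and $g_m=\nabla f_m(0)$. Suppose that probabilities $p_m>0$ satisfy
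\[
\sum_mp_mg_m=0,\qquad\Sigma=\sum_mp_mg_mg_m^\top\succ0,\qquad H=\sum_mp_m\nabla^2f_m(0)\succ0.
\]
Then for each $\varepsilon\in(0,1)$ there are a constant $C$ and a random sequence of these traffic vectors such that every algorithm has, for every $N$, expected regret over $N$ slots at least
\[
\frac{1-\varepsilon}{2(1+\varepsilon)}\tr(\Sigma H^{-1})\log N-C.
\]
\end{lemma}

\begin{proof}
For $\theta\in\Tc$ near zero, define
\[
\xi(\theta)=-\Big(\sum_mp_m\nabla f_m(\theta)g_m^\top\Big)^{-1}\sum_mp_m\nabla f_m(\theta),\qquad p_m(\theta)=p_m\big(1+g_m^\top\xi(\theta)\big).
\]
The $p_m(\theta)$ are smooth and positive, and they add up to one. By the choice of $\xi$, the convex function $\bar f_\theta=\sum_mp_m(\theta)f_m$ has gradient zero at $\theta$, so $\theta$ minimizes it. We have $\xi(0)=0$, and the Jacobian of $\xi$ at zero is $-\Sigma^{-1}H$. Hence the Fisher information $I(\theta)$ of $p(\theta)$ satisfies $I(0)=H\Sigma^{-1}H$.

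Let $B_r=\{u:\|u\|_H\le r\}$. Choose $r>0$ so small that $\pi^0+B_{2r}\subseteq\Omega'$ and that, for all $\theta\in B_r$, the distribution $p(\theta)$ is defined and positive, with
\[
I(\theta)\preceq(1+\varepsilon)I(0),\qquad\nabla^2\bar f_\theta\succeq(1-\varepsilon)H\ \text{ on }B_{2r}.
\]
Draw $\theta$ from a density $\nu$ that is the square of a smooth function supported in $B_r$. Its Fisher information is finite, so it is at most $t_0I(0)$ for some $t_0>0$. Given $\theta$, draw indices $m_1,m_2,\dots$ independently from $p(\theta)$, and let $\lambda(t)=\lambda^{m_t}$.

By conditioning on its random choices, we may assume that the algorithm is deterministic. Let it play $\pi^0+u_t$. Put $\hat\theta_t=u_t$ if $u_t\in B_{2r}$, and $\hat\theta_t=0$ otherwise. Then
\begin{equation}\label{eq:e1}
\bar f_\theta(u_t)-\bar f_\theta(\theta)\ge\frac{1-\varepsilon}2\|\hat\theta_t-\theta\|_H^2.
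\end{equation}
For $u_t\in B_{2r}$ this is the Hessian bound. Otherwise, the segment from $\theta$ to $u_t$ meets the boundary of $B_{2r}$ at a point $u'$. There $\|u'-\theta\|_H\ge r\ge\|\theta\|_H$, and $\bar f_\theta(u_t)\ge\bar f_\theta(u')$ by convexity, which again gives \eqref{eq:e1}.

We now follow the proof of the van Trees inequality \cite{gill}. Let $\mathsf s=\nabla_\theta\log\big(\nu(\theta)\prod_{\tau<t}p_{m_\tau}(\theta)\big)$. Integration by parts shows that $\E[(\hat\theta_t-\theta)\mathsf s^\top]$ is the identity matrix. The terms of $\mathsf s$ are uncorrelated, so $\E[\mathsf s\mathsf s^\top]\preceq\big(t_0+(1+\varepsilon)(t-1)\big)I(0)$. The matrix Cauchy--Schwarz inequality gives $\E[(\hat\theta_t-\theta)(\hat\theta_t-\theta)^\top]\succeq(\E[\mathsf s\mathsf s^\top])^{-1}$. Hence
\begin{equation}\label{eq:e2}
\E\|\hat\theta_t-\theta\|_H^2\ge\frac{\tr(HI(0)^{-1})}{t_0+(1+\varepsilon)(t-1)}=\frac{\tr(\Sigma H^{-1})}{t_0+(1+\varepsilon)(t-1)}.
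\end{equation}
OPS costs no more than $\pi^0+\theta$, and $m_t$ is independent of $u_t$ given $\theta$. So the expected regret is at least $\sum_t\E[\bar f_\theta(u_t)-\bar f_\theta(\theta)]$. Summing \eqref{eq:e1} and \eqref{eq:e2} over $t\le N$ completes the proof.
\end{proof}

\subsection{Balancing an arbitrary family}

A \emph{probe} consists of a nonnegative intensity $x_i$ for each shared location and a target load $b_j\in(0,\rho_0)$ for each AP. Put $\delta_j(x,u)=\sum_{i\in\Sc_j}a_{ji}x_iu_{ji}$. The gradient $g\in\Tc$ and the Hessian $h$ of the probe are defined by
\[
g^\top u=\sum_j\phi'(b_j)\,\delta_j(x,u),\qquad u^\top hu=\sum_j\phi''(b_j)\,\delta_j(x,u)^2.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:kappa}, $gg^\top\preceq\kappa|\Jc|h$.

For all small $s>0$ a probe is realized by a traffic vector. Give the shared locations the traffic $sx$. By (B1), choose the private traffic so that the loads under $\pi^0$ are exactly $b_j$. The loads under $\pi^0+u$ are then $b_j+s\delta_j(x,u)$. For small $s$ they lie in $(0,\rho_0)$ for all associations, and (A2) holds. The cost has gradient $sg$ and Hessian $s^2h$ at $u=0$.

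\begin{lemma}\label{lem:balance}
Take finitely many probes with gradients $g_r$ and Hessians $h_r$, and any vectors $u_r\in\Tc$. Put $H_0=\sum_rh_r$ and
\[
Q=\sum_r\big(2g_r^\top u_r-u_r^\top H_0u_r\big).
\]
For each $\varepsilon>0$ there is a mixture as in Lemma~\ref{lem:vt} with $\tr(\Sigma H^{-1})\ge Q-\varepsilon$.
\end{lemma}

\begin{proof}
We cancel the mean gradient by frequent probes of low intensity. Consider probes with unit intensity at one shared location $i$ and zero intensity at the others. For them $g^\top u=\sum_{j\in\Nc^i}a_{ji}\phi'(b_j)u_{ji}$. As $b$ varies, the coefficients $a_{ji}\phi'(b_j)$ fill the open box $\prod_{j\in\Nc^i}(a_{ji},Ga_{ji})$. By (B2) this box contains a constant vector, and constant vectors are orthogonal to $\Tc$. So these gradients fill a neighbourhood of zero in the part of $\Tc$ that belongs to $i$.

We can therefore choose auxiliary probes, with gradients $g'_l$ and Hessians $h'_l$, such that the $g_l'$ are the vectors of a basis of $\Tc$ and their negatives. Then there are numbers $\gamma_l>0$ with $\sum_rg_r+\sum_l\gamma_lg'_l=0$.

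Fix $\tau>0$. Give each original probe weight one. Multiply the intensities of auxiliary probe $l$ by $\tau$, and give it weight $\gamma_l/\tau$. Normalize the weights, and realize all probes with one small $s$. The mean gradient is zero. Up to a common positive factor, $\Sigma$ and $H$ are
\[
\Sigma_\tau=\sum_rg_rg_r^\top+\tau\sum_l\gamma_lg'_l(g'_l)^\top\succ0,\qquad H_\tau=H_0+\tau\sum_l\gamma_lh'_l\succeq\frac{\Sigma_\tau}{\kappa|\Jc|}\succ0.
\]
Consequently
\[
\tr(\Sigma H^{-1})\ge\sum_rg_r^\top H_\tau^{-1}g_r\ge\sum_r\big(2g_r^\top u_r-u_r^\top H_\tau u_r\big),
\]
and the right side tends to $Q$ as $\tau\to0$.
\end{proof}

By Lemmas~\ref{lem:vt} and~\ref{lem:balance}, it remains to show that the supremum of $Q$ is at least each of the two terms that define $\Gamma$.

\subsection{The term $\underline\kappa(d-n)$}

Fix $0<b^-<b^+<\rho_0$ and $p\in(0,1)$. Let the target loads $b_j$ be independent, equal to $b^+$ with probability $p$ and to $b^-$ otherwise, and let $q(b)$ be the probability of the vector $b$. For each shared $i$ and each $b$, take the probe with targets $b$ and with intensity $\sqrt{q(b)}$ at $i$ only. Write $\phi'_\pm=\phi'(b^\pm)$, $\phi''_\pm=\phi''(b^\pm)$ and $A(u)=\sum_{j,i}a_{ji}^2u_{ji}^2$. A second moment is at least the variance, so
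\[
\sum_r(g_r^\top u)^2\ge p(1-p)(\phi'_+-\phi'_-)^2A(u),\qquad u^\top H_0u=\big(p\phi''_++(1-p)\phi''_-\big)A(u).
\]
In particular $H_0\succ0$. With $u_r=H_0^{-1}g_r$ we get
\[
Q=\tr\Big(H_0^{-1}\sum_rg_rg_r^\top\Big)\ge(d-n)\,\frac{(\phi'_+-\phi'_-)^2}{\phi''_+/(1-p)+\phi''_-/p}.
\]
The minimum of the denominator over $p$ is $\big(\sqrt{\phi''_+}+\sqrt{\phi''_-}\big)^2$. As $b^-\to0$ and $b^+\to\rho_0$, the resulting bound tends to $\underline\kappa(d-n)$.

\subsection{The term $\kappa\sum_S|S|(n_S-1)$}

For each probe we look for a change of association that raises the loads of \emph{all} APs of a region by the same amount, and that barely affects the other probes. This is possible because the locations have different rate profiles.

All probes have the same target load $b\in(0,\rho_0)$ at every AP. Put $\Delta=\phi'(b)/\phi''(b)$ and fix $\tau\in(0,1)$. In a region with neighbourhood $S$, keep $n_S$ locations with pairwise non-proportional rate vectors. The vectors defined below vanish at all other locations. The normalized rate vectors of the kept locations are distinct. Hence there is $\chi\in(0,\infty)^S$ for which the positive numbers
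\[
z_i=\frac{\sum_{j\in S}\chi_j/a_{ji}}{\sum_{j\in S}1/a_{ji}}
\]
are distinct. Let $r\in\{0,\dots,n_S-2\}$. Since the Vandermonde matrix of the $z_i$ is invertible, there are real numbers $\xi^{(r)}_i$ whose moments $m_k^{(r)}=\sum_i\xi^{(r)}_iz_i^k$ satisfy
\[
m_0^{(r)}=\dots=m_r^{(r)}=0,\qquad m_{r+1}^{(r)}=1.
\]
Define probe $r$ of the region and its vector $u^{(r)}$ by
\[
x_i^{(r)}=\tau^rz_i^r,\qquad u_{ji}^{(r)}=\Delta\,\tau^{-r}\,\frac{(z_i-\chi_j)\,\xi_i^{(r)}}{a_{ji}}\quad(j\in S).
\]
The definition of $z_i$ gives $\sum_{j\in S}u^{(r)}_{ji}=0$, so $u^{(r)}\in\Tc$. For every $j\in S$, as $\tau\to0$,
\[
\delta_j\big(x^{(k)},u^{(r)}\big)=\Delta\,\tau^{k-r}\big(m_{k+1}^{(r)}-\chi_jm_k^{(r)}\big)=
\begin{cases}0,&k<r,\\ \Delta,&k=r,\\ O(\tau),&k>r.\end{cases}
\]
Moreover $\delta_j(x,u^{(r)})=0$ if $j\notin S$, or if $x$ is a probe of another region. Take the probes of all regions together. Probe $r$ of region $S$ then contributes to $Q$ the amount
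\[
2|S|\phi'(b)\Delta-|S|\phi''(b)\Delta^2-O(\tau^2)=|S|\,\frac{\phi'(b)^2}{\phi''(b)}-O(\tau^2).
\]
Region $S$ has $n_S-1$ probes. Let $\tau\to0$, and then let $b$ approach a maximizer in \eqref{eq:kappa}. Then $Q$ tends to $\kappa\sum_S|S|(n_S-1)$, which completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

Consider first one pair of APs, one shared location, and one window of $N$ slots. In the first slot, put traffic $\rho_0$ at the shared location and traffic $\rho_0$ at the private location of a uniformly random AP. Put no traffic in the other slots. Condition (A2) holds with $L=G\rho_0$. If a fraction $p$ of the shared traffic goes to the busy AP, the first slot costs
\[
f(p)=v(\rho_0+p\rho_0)+v(\rho_0-p\rho_0).
\]
The choice $p=0$ overloads no AP, so (A1) holds and OPS pays at most $f(0)$. The algorithm does not know which AP is busy. By convexity of $f$, its expected cost is at least $f(1/2)$. Its expected regret is thus at least $f(1/2)-f(0)=c_0$.

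This small network also satisfies (B1) and (B2), with $d-n=1$. Appendix~\ref{app:lower} provides admissible random traffic that forces expected regret at least $\frac{\underline\kappa}4\log N-C$, where $C$ depends only on $\alpha$ and $\rho_0$. For a suitable $c_1=c_1(\alpha,\rho_0)>0$, the better of the two constructions therefore forces expected regret at least
\[
R(N)=\max\{c_0,\ c_1\log(1+N)\}\qquad\text{for every }N\ge1.
\]

Now take a paired network, and let $N=T/(K\ell)=|\Jc|T/(Kd)$. Divide each window into $\ell$ blocks of $N$ slots. During block $i$, each pair of APs receives an independent copy of the traffic above, placed at its $i$-th shared location and at its two private locations. There are $K\ell|\Jc|/2=Kd/2$ copies.

Within a window, different copies use different shared locations, and each pair sees only one copy in a slot. OPS can therefore use the best split without overload for every copy, and the traffic is admissible. By independence, each copy forces expected regret at least $R(N)$. Adding over the copies proves the theorem. \qed

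\end{document}
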